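\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S.\arabic{lemma}}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\def\E{\mathrm{E}}
\def\RR{\mathbb{R}}
\def\T{\top}
\def\col{\operatorname{col}}
\def\hb{\widehat\beta}
\def\hw{\widehat w}
\def\hs{\widehat\sigma}
\def\ER{\mathcal{E}}

\begin{document}

\title{\bf Safe Transfer Learning for Robust Linear Regression: A Distribution-Free Stein Phenomenon}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks whether a robust regression estimator can borrow from source studies without any possibility of negative transfer. For Gaussian predictors with unknown covariance and $3\le p\le n-2$, we show that it can, exactly and in finite samples. One shrinkage rule strictly improves every equivariant estimator, under every symmetric unimodal error density and for every source estimate. For Huber, least absolute deviation and related estimators, domination holds conditionally on an arbitrary error vector. We also show that the loss of any equivariant transfer estimator can be estimated by adding artificial predictors, with no assumption on the errors. These results lead to Safe-Trans, which dominates the target-only estimator in finite samples and, when $p/n\to\kappa\in(0,1)$, is asymptotically as accurate as the best of a large family of ridge-regularized robust transfer estimators.
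\end{abstract}

\section{Introduction}

A study with few observations per parameter can often be strengthened by estimates from other cohorts or instruments. It is seldom known how close these sources are to the target, and a distant source can make the result worse than ignoring it. This is called negative transfer. It is especially hard to prevent under heavy-tailed errors, because the variance estimates that usually calibrate borrowing are then unreliable.

Lyu, Guo and Liu (2026) studied robust transfer when the dimension $p$ is comparable to the sample size $n$. Their estimator, Trans-RR, corrects a source fit by a ridge-regularized robust regression on the target sample. They derived its limiting error, observed both positive and negative transfer, and asked for a data-driven rule that decides when to transfer. They also left open multiple sources and general predictor covariance. We address these questions for Gaussian predictors and $p<n$. We require the expected loss to be no larger than that of the target-only robust estimator, at the given sample size, whatever the sources and the error law may be.

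For least squares with normal errors, such a guarantee is the Stein phenomenon (Stein, 1956; James and Stein, 1961; Baranchik, 1973). It underlies the borrowing methods of Green and Strawderman (1991), Chen, Owen and Shi (2015), and Wang and Lin (2026). Brown (1966) extended the phenomenon to general location families, with moment conditions and an improvement that depends on the distribution. Cellier, Fourdrinier and Robert (1989) improved least squares simultaneously for all spherically symmetric errors, but independent errors are spherically symmetric only when they are normal. Fathi et al.\ (2022) treat non-Gaussian mean estimation in high dimension. For shrinkage of M-estimators, the theory is asymptotic, with a fixed error law (Sen and Saleh, 1987). We know of no finite-sample domination result for a nonlinear robust estimator over a nonparametric class of error laws.

In moderate dimension, the limiting error of convex M-estimators is well understood (El Karoui et al., 2013; El Karoui, 2018; Thrampoulidis, Abbasi and Hassibi, 2018). It can be estimated consistently from derivatives of the fit when the loss is smooth and convex (Bellec, 2023; Bellec and Koriyama, 2025). Consistency is not enough for our purpose. The available gain tends to zero as the source moves away. Moreover, a robust estimator can be far more accurate than its residuals suggest, and then even slight shrinkage is harmful.

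We make three contributions. First, we prove a distribution-free Stein theorem. Shrinkage calibrated by a trimmed residual scale improves \emph{every} equivariant estimator, including nonconvex high-breakdown estimators, under all symmetric unimodal error densities. For the usual convex robust losses, the errors may be arbitrary. Second, we give finite-sample confidence bounds for the loss of any equivariant transfer estimator. They require neither convexity nor knowledge of the covariance. Third, we combine the two results and show that exact safety has no first-order cost in accuracy.

Section 2 describes the model and the procedure, Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Supplementary Material.

\textbf{Notation.} We write $\|v\|$ for the Euclidean norm, $\|v\|_\Sigma^2=v^\T\Sigma v$, and $\|v\|_{(i)}$ for the Euclidean norm of the $i$ entries of $v$ that are smallest in absolute value. The column space and least singular value of $X$ are $\col(X)$ and $s_{\min}(X)$. We put $a\wedge b=\min(a,b)$, $a_+=\max(a,0)$ and $0/0=0$.

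\section{Methodology}

\subsection{Problem setup}

The target study follows the model
\[
y=X\beta_0+\epsilon,\qquad X\in\RR^{n\times p},
\]
and the rows of $X$ have covariance $\Sigma$. The sources supply estimates $\hw_1,\dots,\hw_L$ that are independent of the target sample. We condition on them, so they are arbitrary fixed vectors. Put $h_\ell=\|\beta_0-\hw_\ell\|_\Sigma$ and $h=\min_\ell h_\ell$.

The benchmark is a target-only estimator $\hb$ that is \emph{equivariant}:
\[
\hb(XA,\,y+Xb)=A^{-1}\{\hb(X,y)+b\}
\]
for all vectors $b$ and invertible matrices $A$. Equivalently, the residual $y-X\hb$ depends only on the affine space $y+\col(X)$. With ties broken equivariantly, this includes M-, S- and MM-estimators, least absolute deviations and least trimmed squares. The excess risk of a competitor $\widetilde\beta$ is
\[
\ER(\widetilde\beta)=\E\big\{\|\widetilde\beta-\beta_0\|_\Sigma^2-\|\hb-\beta_0\|_\Sigma^2\big\}.
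\]
This is the difference of the two risks when they are finite. For our estimators it remains well defined when heavy tails make the risks infinite.

We are also given candidate transfer rules $T_1,\dots,T_K$, which are functions of $(X,y,\hw_1,\dots,\hw_L)$. A candidate is equivariant if it obeys the identity above when each $\hw_\ell$ is replaced by $A^{-1}(\hw_\ell+b)$. The main example is Trans-RR,
\begin{equation}\label{eq:trr}
\hw_\ell+\arg\min_{d}\Big\{\frac1n\sum_{i=1}^n\rho\big(y_i-x_i^\T(\hw_\ell+d)\big)+\frac\tau2\|d\|^2\Big\}.
\end{equation}
It is equivariant for orthogonal $A$. Its \emph{whitened} version, with $\|Xd\|^2/n$ in place of $\|d\|^2$, is equivariant for all invertible $A$. Listing the zero vector as a source makes the single-study ridge estimator a candidate too. All rules are measurable and defined for any number of predictors up to $n$.

\subsection{Safe-Trans algorithm}

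The first ingredient is a scale $\hs$, built in Section 3.1 from the least trimmed squares values (Rousseeuw, 1984)
\[
S_j=\min_{b}\|y-Xb\|_{(p+j)},\qquad 1\le j\le n-p .
\]

The second ingredient is a set of $m$ \emph{decoy} predictors. Draw an independent $n\times m$ standard Gaussian matrix $Z$, and put $X^+=(X,Z)$ and $q=p+m$. Pad $\beta_0$ and the source estimates with $m$ zeros. Then $y=X^+\beta_0^+ +\epsilon$, and the rows of $X^+$ have covariance $\Sigma^+=\operatorname{diag}(\Sigma,I_m)$. Let $\hb^+$ and $T_k^+$ be the fits in this enlarged model, and let $g_k=T_k^+-\hb^+$. For $g\in\RR^q$, define
\[
V(g)=\frac qm\sum_{i>p}g(i)^2,\qquad Q(g)=\frac1n\|X^+g\|^2+\frac qn V(g).
\]
If $\Sigma=I_p$ is known, use $Q(g)=\|g\|^2$ instead. We estimate the losses of $\hb^+$ and $T_k^+$ by
\begin{equation}\label{eq:audit}
\widehat r^{\,2}=V(\hb^+),\qquad \widehat R_k=V(T_k^+)+Q(g_k)-V(g_k).
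\end{equation}
The true decoy coefficients are zero, so their fitted values reveal the noise in a fit. Thus $V(T_k^+)$ measures variance, while $Q(g_k)-V(g_k)$ measures squared bias. Artificial predictors are familiar from variable selection (Wu, Boos and Stefanski, 2007; Barber and Cand\`es, 2015), and the rotational symmetry behind \eqref{eq:audit} was used by El Karoui et al.\ (2013).

\medskip
\noindent\textbf{Algorithm 1: Safe-Trans.} Set $m=\lceil n^{9/10}\rceil$, $\delta=n^{-1/25}$ and $\Lambda=\exp(n^{3/4})$. The quantities $\hs$, $\gamma$ and $n_0$ are specified in Section 3.

\smallskip
\noindent\underline{Step 1}. For each source, compute
\begin{equation}\label{eq:sh}
\hb_\ell^{\rm sh}=\hb-\frac{\gamma\hs^2}{\hs^2+\|X(\hb-\hw_\ell)\|^2}\,(\hb-\hw_\ell).
\end{equation}
If $n<n_0$, set $\check\beta=\hb$ and go to Step 4.

\smallskip
\noindent\underline{Step 2}. Draw the decoys and compute
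\[
U_k=\widehat R_k+\delta\{\widehat r^{\,2}+Q(g_k)\},\qquad
\underline r=\Big\{(1-\delta)\widehat r-\frac{2\|X\hb-X^+\hb^+\|}{\sqrt n-\sqrt q}\Big\}_+ .
\]

\noindent\underline{Step 3}. Let $\widehat k$ minimize $U_k$, and let $\check\beta$ consist of the first $p$ coordinates of $T^+_{\widehat k}$. Reset $\check\beta=\hb$ unless
\begin{equation}\label{eq:accept}
U_{\widehat k}\le\underline r^{\,2}
\quad\text{and}\quad
\|X(\check\beta-\hb)\|+\min_\ell\|X(\hb-\hw_\ell)\|\le\Lambda\hs .
\end{equation}

\noindent\underline{Step 4}. Output $\hb^{\rm safe}=(1-1/n)\check\beta+(nL)^{-1}\sum_\ell\hb_\ell^{\rm sh}$.

\medskip
Step 1 uses the form of shrinkage introduced by Stein (1956) and secures a small gain in expectation. Steps 2 and 3 accept a candidate only when it is certified to beat $\hb$. The second condition in \eqref{eq:accept} limits the damage from a false certificate, so that the gain from Step 1 can pay for it.

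\section{Theoretical Results}

\subsection{Technical assumptions}

Assumption A is in force throughout. Assumptions B and C are alternatives: the first allows any estimator, and the second allows any errors.

\begin{assumption}
The rows of $X$ are i.i.d.\ $N(0,\Sigma)$, with $\Sigma$ positive definite, and $X$ is independent of $\epsilon$. We have $3\le p\le n-2$ and $\kappa_0\le p/n\le1-\kappa_0$ for some $\kappa_0>0$. The benchmark and the candidates are equivariant. If $\Sigma=I_p$ is known, the candidates need only be equivariant for orthogonal $A$.
\end{assumption}

\begin{assumption}
The errors are i.i.d.\ with an even density that is nonincreasing on $(0,\infty)$.
\end{assumption}

\begin{assumption}
The vector $\epsilon\in\RR^n$ is fixed and arbitrary. The benchmark solves $\sum_i x_i\psi(y_i-x_i^\T\hb)=0$. Here $\psi$ is odd and nondecreasing, and $\psi(x)/x$ is positive and nonincreasing on $(0,\infty)$. At a zero residual, the score may take any value in $[-\psi(0+),\psi(0+)]$. The function $\psi$ may depend on the data.
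\end{assumption}

The constants $c,C,C_0,n_0$ depend only on $\kappa_0$, unless stated otherwise. Every pair with $3\le p\le n-2$ is covered by some $\kappa_0$. Assumption B imposes no moment, smoothness or boundedness condition. Assumption C covers the Huber, smoothed Huber, pseudo-Huber and absolute losses, including thresholds chosen equivariantly from the data. By conditioning, it also covers dependent, skewed or contaminated errors that are independent of $X$.

For a sufficiently large constant $C_0$, we use
\begin{align*}
\text{under B:}&\quad j=\lceil n^{1/3}\rceil\wedge(n-p), &&\hs=1\wedge S_j\wedge e^{3n}S_1, &&\gamma=\exp(-C_0n^{2/3});\\
\text{under C:}&\quad j=\lceil\{p\wedge(n-p)\}/400\rceil, &&\hs=S_j, &&\gamma=1/C_0 .
\end{align*}
None of these choices depends on the benchmark, the error law or $\Sigma$.

\subsection{Finite-sample domination}

\begin{theorem}\label{thm:stein}
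The following statements hold for all $\beta_0$, $\Sigma$ and $\hw_\ell$.
\begin{enumerate}
\item[(a)] Under Assumptions A and B, $\ER(\hb_\ell^{\rm sh})<0$.
\item[(b)] Under Assumptions A and C, with $s^2=\|\epsilon\|_{(p+j)}^2/n$,
\[
\ER(\hb_\ell^{\rm sh})\le-c\,\frac{s^4}{s^2+h_\ell^2}.
\]
\end{enumerate}
\end{theorem}

Part (a) says that every equivariant estimator is inadmissible, and that one competitor works for the whole class of error laws. The bound in (b) has the order of the James--Stein gain under normal errors, with a trimmed scale in place of the standard deviation. It is strictly negative unless at least $p+j$ errors vanish.

\begin{remark}
The scope of Theorem \ref{thm:stein} is limited for three reasons.

(i) For $p\le2$ and large $n$, least squares is admissible under normal errors (James and Stein, 1961).

(ii) Equivariance cannot simply be dropped. With $\Sigma=I_p$ and normal errors, ordinary ridge regression is a unique Bayes rule and cannot be dominated.

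(iii) One cannot allow all estimators and all errors at once. Let $\hb$ interpolate the first $p$ observations. It is exact whenever $\epsilon_1=\dots=\epsilon_p=0$, so a competitor that is never worse must then equal it almost surely. Integrating over $\beta_0$ and the other errors shows that the two agree for Lebesgue-almost every $(X,y)$.
\end{remark}

\subsection{Estimation of the loss}

Let $r_+^2=\|\hb^+-\beta_0^+\|_{\Sigma^+}^2$ and $R_k=\|T_k^+-\beta_0^+\|_{\Sigma^+}^2$ be the realized losses.

\begin{theorem}\label{thm:audit}
There is an absolute constant $C_1$ with the following property. Under Assumption A, let $\epsilon$ be any fixed vector, $m\le p\wedge(n-p)$, $t\ge1$, and
\[
C_1\{(L+t+\log K)/m\}^{1/2}\le\delta\le1/2 .
\]
With probability at least $1-e^{-t}$, simultaneously for all $k$,
\begin{gather*}
|\widehat r^{\,2}-r_+^2|\le\delta\widehat r^{\,2},\qquad
\big|Q(g_k)-\|g_k\|_{\Sigma^+}^2\big|\le\delta Q(g_k),\\
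|\widehat R_k-R_k|\le\delta\{\widehat r^{\,2}+Q(g_k)\}.
\end{gather*}
\end{theorem}

This is a finite-sample diagnostic for negative transfer. It uses one fit per candidate and no sample splitting, and the candidates may be nonconvex or discontinuous.

\subsection{Safety and asymptotic error of Safe-Trans}

\begin{theorem}\label{thm:main}
Let Assumption A and either Assumption B or C hold. Let $L\le n^{3/4}$ and $\log K\le n^{3/4}$, and let the constant $n_0$ be sufficiently large.
\begin{enumerate}
\item[(a)] For all $n,p,\beta_0,\Sigma$ and all source estimates, $\ER(\hb^{\rm safe})\le0$. The inequality is strict under B, and it is strict under C unless at least $p+j$ errors vanish.
\item[(b)] Let $n\to\infty$ with $h=O(1)$, and let the errors be i.i.d.\ with a fixed density. Suppose that
\begin{equation}\label{eq:stable}
\|\hb-\beta_0\|_\Sigma=O_P(1),\qquad \|\hb^+-(\hb,0)\|_{\Sigma^+}=o_P(1).
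\end{equation}
Then
\[
\|\hb^{\rm safe}-\beta_0\|_\Sigma^2\le\min\big\{\|\hb-\beta_0\|_\Sigma^2,\ \min_kR_k\big\}+o_P(1).
\]
\end{enumerate}
\end{theorem}

Safety does not depend on the stability condition \eqref{eq:stable}. The next result verifies that condition for the losses of Lyu, Guo and Liu (2026), and removes the decoys from the comparison.

\begin{corollary}\label{cor}
Under the hypotheses of Theorem \ref{thm:main}, let $p/n\to\kappa\in(0,1)$ and $h=O(1)$. Let the errors be i.i.d.\ with a fixed differentiable symmetric unimodal density. Let $\hb$ be the M-estimator for a fixed even convex loss whose derivative $\psi$ is bounded, vanishes only at zero, and has a bounded Lipschitz derivative. Let the candidates be Trans-RR fits with any of the sources, penalties $\tau_k\ge n^{-1/25}$, and differentiable convex losses with uniformly bounded derivatives. Use the whitened versions unless $\Sigma=I_p$ is known. Then
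\[
\|\hb^{\rm safe}-\beta_0\|_\Sigma\le\min\big\{\|\hb-\beta_0\|_\Sigma,\ \min_k\|T_k-\beta_0\|_\Sigma\big\}+o_P(1).
\]
\end{corollary}

Safe-Trans therefore matches an oracle that knows $\beta_0$ and chooses the source, the loss and the penalty from the list.

\begin{remark}\label{rem:poly}
Computing $S_j$ exactly is a combinatorial problem, but it can often be avoided. Suppose that $\psi$ in Assumption C is fixed and Lipschitz, as for the Huber, smoothed Huber and pseudo-Huber losses. Then Theorem \ref{thm:main} also holds with $\hs=1\wedge\min_b\|y-Xb\|$ and constants that depend on $\psi$. Domination is strict for every $\epsilon\ne0$. With Trans-RR candidates, Safe-Trans then requires only $K+3$ convex fits.
\end{remark}

\section{Discussion}

Under a Gaussian design, negative transfer relative to an equivariant robust estimator can be eliminated exactly. This requires no knowledge of the error law, the covariance or the quality of the sources, and it preserves the first-order gain of optimally tuned Trans-RR.

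Several limitations remain. Our designs have arbitrary covariance but must be Gaussian, whereas Lyu, Guo and Liu (2026) allow isotropic non-Gaussian designs. The case $p>n$ is excluded, since no equivariant benchmark exists there. The constants $\gamma$ and $n_0$ are very conservative, and we report no numerical experiments. In particular, the gain guaranteed by Step 1 under Assumption B is tiny, and the first-order gain comes from Steps 2 and 3. Finally, for nonconvex high-breakdown benchmarks we prove safety, but we have not verified \eqref{eq:stable}.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Amelunxen, D., Lotz, M., McCoy, M.\ B.\ and Tropp, J.\ A.\ (2014). Living on the edge: phase transitions in convex programs with random data. \emph{Inf.\ Inference} 3.

Baranchik, A.\ J.\ (1973). Inadmissibility of maximum likelihood estimators in some multiple regression problems with three or more independent variables. \emph{Ann.\ Statist.} 1.

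Barber, R.\ F.\ and Cand\`es, E.\ J.\ (2015). Controlling the false discovery rate via knockoffs. \emph{Ann.\ Statist.} 43.

Bellec, P.\ C.\ (2023). Out-of-sample error estimation for M-estimators with convex penalty. \emph{Inf.\ Inference} 12.

Bellec, P.\ C.\ and Koriyama, T.\ (2023). Existence of solutions to the nonlinear equations characterizing the precise error of M-estimators. arXiv:2312.13254.

Bellec, P.\ C.\ and Koriyama, T.\ (2025). Error estimation and adaptive tuning for unregularized robust M-estimator. \emph{J.\ Mach.\ Learn.\ Res.} 26.

Brown, L.\ D.\ (1966). On the admissibility of invariant estimators of one or more location parameters. \emph{Ann.\ Math.\ Statist.} 37.

Cellier, D., Fourdrinier, D.\ and Robert, C.\ (1989). Robust shrinkage estimators of the location parameter for elliptically symmetric distributions. \emph{J.\ Multivariate Anal.} 29.

Chen, A., Owen, A.\ B.\ and Shi, M.\ (2015). Data enriched linear regression. \emph{Electron.\ J.\ Stat.} 9.

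Dasgupta, S.\ and Gupta, A.\ (2003). An elementary proof of a theorem of Johnson and Lindenstrauss. \emph{Random Structures Algorithms} 22.

Dharmadhikari, S.\ and Joag-Dev, K.\ (1988). \emph{Unimodality, Convexity, and Applications}. Academic Press.

El Karoui, N.\ (2018). On the impact of predictor geometry on the performance on high-dimensional ridge-regularized generalized robust regression estimators. \emph{Probab.\ Theory Related Fields} 170.

El Karoui, N., Bean, D., Bickel, P.\ J., Lim, C.\ and Yu, B.\ (2013). On robust regression with high-dimensional predictors. \emph{Proc.\ Natl.\ Acad.\ Sci.} 110.

Fathi, M., Goldstein, L., Reinert, G.\ and Saumard, A.\ (2022). Relaxing the Gaussian assumption in shrinkage and SURE in high dimension. \emph{Ann.\ Statist.} 50.

Gordon, Y.\ (1988). On Milman's inequality and random subspaces which escape through a mesh in $\RR^n$. \emph{Lecture Notes in Math.} 1317.

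Green, E.\ J.\ and Strawderman, W.\ E.\ (1991). A James--Stein type estimator for combining unbiased and possibly biased estimators. \emph{J.\ Amer.\ Statist.\ Assoc.} 86.

James, W.\ and Stein, C.\ (1961). Estimation with quadratic loss. \emph{Proc.\ Fourth Berkeley Symp.} 1.

Lyu, L., Guo, X.\ and Liu, Z.\ (2026). Transfer learning for moderate-dimensional ridge-regularized robust linear regression. arXiv:2603.29575.

Rousseeuw, P.\ J.\ (1984). Least median of squares regression. \emph{J.\ Amer.\ Statist.\ Assoc.} 79.

Sen, P.\ K.\ and Saleh, A.\ K.\ M.\ E.\ (1987). On preliminary test and shrinkage M-estimation in linear models. \emph{Ann.\ Statist.} 15.

Stein, C.\ (1956). Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. \emph{Proc.\ Third Berkeley Symp.} 1.

Thrampoulidis, C., Abbasi, E.\ and Hassibi, B.\ (2018). Precise error analysis of regularized M-estimators in high dimensions. \emph{IEEE Trans.\ Inform.\ Theory} 64.

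Wang, R.\ and Lin, X.\ (2026). Divide-and-shrink: an efficient and heterogeneity-agnostic approach for transfer estimation using summary statistics. arXiv:2606.08981.

Wu, Y., Boos, D.\ D.\ and Stefanski, L.\ A.\ (2007). Controlling variable selection by the addition of pseudovariables. \emph{J.\ Amer.\ Statist.\ Assoc.} 102.
\par}

\newpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{S.\arabic{equation}}
\begin{center}{\Large Supplementary Material}\end{center}

\section{Preliminaries}

By equivariance, we may take $\Sigma=I_p$. Write
\[
u=\hb-\beta_0,\qquad \widehat\epsilon=y-X\hb,\qquad D=\|Xu\|=\|\epsilon-\widehat\epsilon\| .
\]
Both $\widehat\epsilon$ and $\hs$ are functions of the affine space $\epsilon+\col(X)$. Define
\[
\varphi_h(s)=\frac{s^4}{s^2+nh^2},\qquad s\ge0 .
\]
This function is increasing, and $\varphi_h(as)\le a^4\varphi_h(s)$ for $a\ge1$.

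We use chi-square tail bounds freely. We also use the standard fact that the singular values of an $n\times q$ standard Gaussian matrix lie within $\sqrt q+t$ of $\sqrt n$, except with probability $2e^{-t^2/2}$.

\begin{lemma}\label{lem:dec}
Let $G=(G_1,G_2)$ be an $n\times q$ standard Gaussian matrix, where $G_1$ has $L$ columns and $L<q\le n$. Let $\mathcal G$ be the $\sigma$-field generated by $G_1$ and $\col(G)$. Suppose that $v=(v_1,v_2)$ is a random vector with $Gv$ measurable with respect to $\mathcal G$. Write $Gv=G_1a+\zeta$ with $\zeta\perp\col(G_1)$. Given $\mathcal G$, we have the representation
\[
v_2=\|\zeta\|\,U/\chi,\qquad G_1a=G_1v_1+\|v_2\|N .
\]
Here $U$ is uniform on the unit sphere, $\chi^2\sim\chi^2_{n-q+1}$, $N$ is standard normal on $\col(G_1)$, and the three are independent.
\end{lemma}

\begin{proof}
Condition on $G_1$, and let $P_1$ project onto its column space. The matrices $P_1G_2$ and $Y=(I-P_1)G_2$ are independent, and knowing $\col(G)$ amounts to knowing $\col(Y)$. We have $Yv_2=\zeta$ and $G_1a=G_1v_1+P_1G_2v_2$.

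Write $Y=OM$, where $O$ is an orthonormal basis determined by $\col(Y)$. Given $\col(Y)$, the law of $M$ is invariant under left and right rotations, and $MM^\T$ is Wishart of dimension $q-L$ with $n-L$ degrees of freedom. Hence $v_2=M^{-1}O^\T\zeta$ is spherically symmetric, and $\|v_2\|^2=\|\zeta\|^2/\chi^2_{n-q+1}$. Independence of $P_1G_2$ gives the second identity.
\end{proof}

\begin{lemma}\label{lem:lts}
For every fixed $\epsilon$, $1\le j\le n-p$ and $a\ge1$, we have $S_j\le\|\epsilon\|_{(p+j)}$ and
\[
\Pr\big\{S_j<e^{-(a+2)n/j}\|\epsilon\|_{(p+j)}\big\}\le e^{-an}.
\]
\end{lemma}

\begin{proof}
Taking $b=\beta_0$ gives the upper bound. Next, $S_j$ is the minimum of $\operatorname{dist}(\epsilon_I,\col(X_I))$ over sets $I$ of $p+j$ rows. This distance is the length of a uniformly random $j$-dimensional projection of $\epsilon_I$. By Lemma 2.2 of Dasgupta and Gupta (2003), it is below $t\|\epsilon_I\|$ with probability at most $(ent^2/j)^{j/2}\le e^{n/2}t^j$. Now use $\|\epsilon_I\|\ge\|\epsilon\|_{(p+j)}$ and a union bound over at most $2^n$ sets.
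\end{proof}

\section{Proof for Theorem \ref{thm:stein}}

In this section we fix one source $\hw$ and write $h=\|\beta_0-\hw\|$.

\subsection{A conditional risk inequality}

\begin{lemma}\label{lem:risk}
Let $\hs\ge0$ be any function of $y+\col(X)$, let $0<\gamma\le1/90$, and put $\nu=n-p-1$. Then
\[
\E\big\{\|\hb^{\rm sh}-\beta_0\|^2-\|u\|^2\ \big|\ \epsilon,\col(X)\big\}
\le\frac{\gamma}{6\nu}\big\{120\gamma\,\varphi_h(\hs)-\varphi_h(\hs\wedge D)\big\}.
\]
The loss difference is integrable if $\hs$ is bounded.
\end{lemma}

\begin{proof}
The conditioning fixes $Xu$, $D$ and $b=\hs^2$. We may assume $b>0$, and rotate so that $\beta_0-\hw=he_1$. Put $W=u+he_1$ and $F=(b+\|XW\|^2)^{-1}$. The loss difference is
\begin{equation}\label{eq:Delta}
\Delta=\gamma^2b^2F^2\|W\|^2-2\gamma bF\,u^\T W .
\end{equation}
Let $x=Xe_1$, $S=\|x\|^2$ and $H=h\sqrt S$. Then $S\sim\chi^2_n$, and the direction of $x$ is independent of $S$ and uniform in $\col(X)$. Let $t$ be the cosine of the angle between $x$ and $Xu$, using any fixed direction in $\col(X)$ if $D=0$. Its density is proportional to $(1-t^2)^{(p-3)/2}$, and
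\[
\|XW\|^2=D^2+2DHt+H^2 .
\]
Lemma \ref{lem:dec} with $L=1$ gives
\begin{equation}\label{eq:cond}
\begin{split}
\E(u^\T W\mid x)&=Dt(Dt+H)/S+D^2(1-t^2)(1+1/S)/\nu,\\
\E(\|W\|^2\mid x)&=(Dt+H)^2/S+D^2(1-t^2)(1+1/S)/\nu .
\end{split}
\end{equation}

\emph{The linear term.} Let $\E_t$ average over $t$, and let $\widetilde\E$ do so under the corresponding law in dimension $p+2$. For smooth $f$, reweighting and integration by parts give
\[
\E_t\{(1-t^2)f\}=\frac{p-1}{p}\widetilde\E f,\qquad \E_t(tf)=\frac1p\widetilde\E f' .
\]
Set $\omega=\widetilde\E F$. The function $z\mapsto(b+\|z\|^2)^{-1}$ is superharmonic on $\RR^{p+2}$, so its spherical mean $\omega$ is nonincreasing in $D$. Thus $\widetilde\E\{(D+Ht)F^2\}\ge0$. Since $H(H+Dt)=\|XW\|^2-D(D+Ht)$, we obtain
\[
\widetilde\E\{H(H+Dt)F^2\}\le\omega .
\]
This has two consequences. First,
\[
\E_t\{Dt(Dt+H)F\}=\frac{D^2}{p}\big[\omega-2\widetilde\E\{H(H+Dt)F^2\}\big]\ge-\frac{D^2\omega}{p}.
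\]
Second, $\partial_H(H^2\omega)\ge0$, so $S\omega$ is nondecreasing in $S$. Reweighting $\chi_n^2$ by $1/S$ gives $\chi^2_{n-2}$, and under that law $S\omega$ and $1/S$ are negatively correlated. Hence $\E(\omega/S)\le\E\omega/(n-4)\le\E\omega/\nu$.

Put $B=b+D^2+nh^2$. Jensen's inequality gives $\E\omega\ge1/B$. By \eqref{eq:cond},
\begin{equation}\label{eq:lin}
\E(Fu^\T W)\ge\frac{(p-2)D^2}{p\nu}\,\E\omega\ge\frac{D^2}{3\nu B}.
\end{equation}

\emph{The quadratic term.} By \eqref{eq:cond}, $\E(F\|W\|^2\mid x)\le1/S+1/\nu$. Also $H^2\le2\|XW\|^2+2D^2$, so
\[
F\le\frac{2+3D^2/b}{b+D^2+h^2S}.
\]
For $a>0$ and $d>2$, Jensen's inequality in the variable $1/\chi^2_d$ gives $\E(a+h^2\chi_d^2)^{-1}\le\{a+h^2(d-2)\}^{-1}$. Apply this with $d=n$ and, after reweighting, with $d=n-2$. Since $n-4\ge n/5$ and $n-2\ge\nu$,
\begin{equation}\label{eq:quad}
\E(F^2\|W\|^2)\le\frac{10(2+3D^2/b)}{\nu B}.
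\end{equation}

Substituting \eqref{eq:lin} and \eqref{eq:quad} into \eqref{eq:Delta} and using $30\gamma\le1/3$, we get
\[
\E\Delta\le\frac\gamma\nu\Big(\frac{20\gamma b^2}{B}-\frac{bD^2}{3B}\Big).
\]
Here $b^2/B\le\varphi_h(\hs)$. The ratio $bD^2/B$ increases in both $b$ and $D$, so it is at least $\varphi_h(\hs\wedge D)/2$. This proves the inequality.

Finally, $|\Delta|\le3bF\|W\|^2+2h(bF\|W\|^2)^{1/2}$ and $\E(F\|W\|^2)\le2$, which gives integrability.
\end{proof}

It remains to show that $D$ is not systematically much smaller than $\hs$. We construct a bounded variable $\sigma$, with $(\sigma,\epsilon)$ independent of $(X,Z)$, such that
\begin{equation}\label{eq:cert}
\hs\le\sigma\quad\text{and}\quad
\E\varphi_h(\hs\wedge D)\ge240\gamma\,\E\varphi_h(\sigma)\quad\text{for all }h\ge0 .
\end{equation}

\subsection{Arbitrary equivariant estimators}

Under Assumption B, Khinchine's representation (Dharmadhikari and Joag-Dev, 1988) gives $\epsilon_i=\xi_i\upsilon_i$. The $\xi_i$ are positive and i.i.d., and the $\upsilon_i$ are i.i.d.\ uniform on $[-1,1]$ and independent of the $\xi_i$. Let $\xi_{(1)}\le\dots\le\xi_{(n)}$ be the ordered scales.

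\begin{lemma}\label{lem:B}
Under Assumptions A and B, \eqref{eq:cert} holds with $\sigma=\sqrt n\,(1\wedge\xi_{(p+j)}\wedge e^{3n}\xi_{(p+1)})$.
\end{lemma}

\begin{proof}
Lemma \ref{lem:lts} gives $\hs\le\sigma$. Put $\xi=\xi_{(p+1)}$. It suffices to prove
\begin{align}
\E\varphi_h(\hs\wedge D)&\ge e^{-Cn^{2/3}}\,\E\varphi_h(1\wedge\xi),\label{eq:B1}\\
\E\varphi_h(\sigma)&\le e^{Cn^{2/3}}\,\E\varphi_h(1\wedge\xi).\label{eq:B2}
\end{align}

\emph{Proof of \eqref{eq:B1}.} We pair error vectors that no equivariant estimator can distinguish. Break ties among the scales at random. Condition on the ordered scales and on their positions, except that the positions $\{i,l\}$ of ranks $p$ and $p+1$ are revealed only as a set. Then $\epsilon$ has law $(P_1+P_2)/2$, where $P_1$ and $P_2$ are uniform on two boxes of equal volume. Coordinate $l$ has scale $\xi$ in the first box, and coordinate $i$ has scale $\xi$ in the second. Let $I$ contain the positions of the $p-1$ smallest scales, and let $J$ be the complement of $I\cup\{i,l\}$.

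Set $\eta=1/(4n^2)$. Let $A$ consist of the points $z$ in the first box with
\[
|z_i|\le\eta\xi,\qquad 2\eta\xi\le|z_l|\le3\eta\xi,\qquad
\xi_k/n\le|z_k|\le(1-1/n)\xi_k\quad(k\in J).
\]
Then $P_1(A)\ge\eta^2(1-2/n)^n\ge c\eta^2$. Every $z\in A$ has at least $n-p$ entries of size at least $\eta\xi$, so $\|z\|_{(p+1)}\ge\eta\xi$.

Choose a unit vector $a$, as a function of $X_I$, with $X_Ia=0$, and put $d=Xa$. The entries of $d$ outside $I$ are i.i.d.\ standard normal. The event
\[
1\le|d_i|\le2,\qquad1\le|d_l|\le2,\qquad\|d\|_\infty\le n
\]
has probability at least $0.07$. Apply Lemma \ref{lem:lts} to $S_1$ and $S_j$, each with failure probability $e^{-n}$, and note that $2e^{-n}<0.02$. For each error vector $z\in A$, with probability at least $1/20$ over $X$, the displayed event holds together with
\[
\hs\ge e^{-3n/j}\eta(1\wedge\xi).
\]
Call such pairs $(X,z)$ good.

For a good pair, define
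\[
z'=z+\frac{z_i-z_l}{d_l}\,d .
\]
Then $z'_I=z_I$, $z_l'=z_i$, $|z_i'|\le9\eta\xi$, and $|z_k'-z_k|\le4n\eta\xi\le\xi_k/n$ for $k\in J$. Hence $z'$ lies in the second box. The linear map $z\mapsto z'$ has determinant $d_i/d_l$, of absolute value at least $1/2$. Also $\|z'-z\|\ge\eta\xi$.

Since $z'-z\in\col(X)$, the two error vectors give the same residual and the same $\hs$. At least one of them is at distance $\eta\xi/2$ or more from that residual. Thus $(X,z)$ or $(X,z')$ belongs to
\[
\mathcal B=\{\hs\wedge D\ge e^{-3n/j}\eta(1\wedge\xi)/2\}.
\]
Change variables for each fixed $X$, and then integrate over $X$. With $P_1$ and $P_2$ now including the law of $X$, this gives
\[
c\eta^2/20\le P_1(\text{good})\le P_1(\mathcal B)+2P_2(\mathcal B)\le4\Pr(\mathcal B).
\]
Since $n/j\le Cn^{2/3}$, the scaling property of $\varphi_h$ proves \eqref{eq:B1}.

\emph{Proof of \eqref{eq:B2}.} Put $\sigma'=\xi_{(p+j)}\wedge e^{3n}\xi$ and fix $t>0$. Call a scale visible if it exceeds $te^{-3n}$, and large if it exceeds $t$. The event $\sigma'>t$ says that at least $n-p$ scales are visible and at least $n-p-j+1$ are large. The event $\xi>t$ says that at least $n-p$ are large. Given the number $N\ge n-p$ of visible scales, the number $M$ of large ones is binomial with parameters $N$ and $\pi=\Pr(\text{large}\mid\text{visible})$.

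Suppose first that $\pi\ge\exp(-n^{1/3})$. For $k<N$ we have $\Pr(M=k)\le(n/\pi)\Pr(M=k+1)$, and so $\Pr(M\ge k)\le(2n/\pi)\Pr(M\ge k+1)$. Iterating $j-1$ times gives
\[
\Pr(\sigma'>t)\le e^{Cn^{2/3}}\Pr(\xi>t).
\]
If instead $\pi<\exp(-n^{1/3})$, a union bound gives
\[
\Pr(\sigma'>t)\le2^n\pi^{n-p-j+1}\Pr(e^{3n}\xi>t)\le Ce^{-12n}\Pr(e^{3n}\xi>t).
\]
Integrate the sum of these two bounds against $d\varphi_h(t)$ over $(0,1)$. Since $\varphi_h(1\wedge e^{3n}\xi)\le e^{12n}\varphi_h(1\wedge\xi)$ and $\varphi_h(\sigma)\le n^2\varphi_h(1\wedge\sigma')$, we obtain \eqref{eq:B2}.
\end{proof}

\subsection{Arbitrary error vectors}

\begin{lemma}\label{lem:C}
Under Assumptions A and C, \eqref{eq:cert} holds with $\sigma=\|\epsilon\|_{(p+j)}$.
\end{lemma}

\begin{proof}
We may assume $\sigma>0$. It suffices to show that $\Pr(D\ge c\sigma)\ge c$. Indeed, $n/j\le C$, so Lemma \ref{lem:lts} with a large constant $a$ then gives $\Pr(\hs\wedge D\ge c'\sigma)\ge c/2$.

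Let $I$ index the $N=p+j$ smallest values of $|\epsilon_i|$. Rescale the errors and residuals so that $\max_{i\in I}|\epsilon_i|=1$, and normalize the rescaled score so that $\psi(1)=1$. Then $\sigma\le\sqrt n$. The conditions on $\psi$ imply that, for all $x$ and all $|z|\ge1$,
\[
|\psi(x)|\le\max(1,|x|),\qquad|\psi(x)-\psi(z)|\le2|x-z| .
\]
For the second bound, take $z\ge1$. If $x>0$, then $|\psi(x)-\psi(z)|\le\{\psi(z)/z\}|x-z|$. If $x\le0$, use the first bound.

Let $v_i=\psi(\epsilon_i)$ outside $I$, and $v_i=0$ on $I$. Then $\psi(\widehat\epsilon)-v$ is the sum of a vector supported on $I$ with entries in $[-1,1]$ and a vector of norm at most $2D$. Since $X^\T\psi(\widehat\epsilon)=0$, every $a\in\RR^p$ satisfies
\begin{equation}\label{eq:score}
2D\|Xa\|\ge v^\T Xa-\sqrt N\|X_Ia\| .
\end{equation}

First let $n$ be large. Each of the following events has probability tending to one, uniformly in $\epsilon$ and $p$. Complete $X_I$ to an $N\times N$ standard Gaussian matrix. After division by $\sqrt N$, its singular values have limiting density $\pi^{-1}\sqrt{4-s^2}$, which exceeds $0.55$ on $[0,1]$. So at least $2j$ singular values are at most $4j/\sqrt N$. Intersecting the corresponding singular subspace with $\RR^p$ shows that there is a $j$-dimensional subspace $\mathcal V\subset\RR^p$ on which
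\[
\sqrt N\|X_Ia\|\le4j\|a\| .
\]
We choose $\mathcal V$ as a function of $X_I$.

Whatever $\psi$ is, the numbers $\operatorname{sign}(\epsilon_i)v_i$, $i\notin I$, are nondecreasing in $|\epsilon_i|$. Hence $v$ lies in a fixed isometric copy of the cone of monotone sequences. The unit vectors of this cone have Gaussian width $w\le(1+\log n)^{1/2}$ (Amelunxen et al., 2014). By Gordon (1988), a standard Gaussian matrix with $j$ rows maps all of them to vectors of length at least $\sqrt{j-1}-w-t$, except with probability $e^{-t^2/2}$. The rows outside $I$ are independent of $\mathcal V$, so
\[
\max_{a\in\mathcal V,\ \|a\|=1}v^\T Xa\ge\tfrac12\sqrt j\,\|v\|\ge\tfrac12\sqrt{j(n-N)}\ge9j .
\]
Also $\|Xa\|\le3\sqrt n\|a\|$ for all $a$. By \eqref{eq:score}, $D\ge5j/(6\sqrt n)\ge c\sigma$.

For the remaining, bounded, values of $n$, take $a=e_1$. With probability at least $c$, we have $\operatorname{sign}(\epsilon_i)X_{i1}\in[1,2]$ outside $I$ and $|X_{i1}|\le1/(2n)$ on $I$. Since $N<n$, \eqref{eq:score} then gives $D\ge1/(8\sqrt n)\ge c\sigma$.
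\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stein}]
Lemma \ref{lem:risk} and \eqref{eq:cert} give
\begin{equation}\label{eq:gain}
\ER(\hb^{\rm sh}_\ell)\le-\frac{20\gamma^2}{n}\,\E\varphi_{h_\ell}(\sigma).
\end{equation}
Under B we have $\sigma>0$ almost surely. Under C we have $\sigma^2=ns^2$, and $\gamma$ is a constant.
\end{proof}

\section{Proof for Theorem \ref{thm:audit}}

The condition on $\delta$ ensures that $L<p$. Translate so that $\beta_0=0$, and rotate the first $p$ coordinates so that all source estimates lie in the span of the first $L$ coordinate vectors. Split $X^+=(G_1,G_2)$ and each $v\in\RR^q$ as $(v_1,v_2)$ accordingly. Write $u^+=\hb^+$, so that $T_k^+=u^++g_k$. Put $\eta=\{(L+t+\log K)/m\}^{1/2}$. By chi-square tail bounds and a union bound, the following three statements hold together with probability at least $1-e^{-t}$, with absolute implied constants.

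First, let $v$ be $u^+$, $g_k$ or $T_k^+$. Equivariance under rotations that fix the first $L$ coordinates shows that $v_2$ is spherically symmetric. The decoys are $m$ of its $q-L$ coordinates, so
\begin{equation}\label{eq:a1}
V(v)=\{1+O(\eta)\}\|v_2\|^2 .
\end{equation}

Second, $u^+$ does not use the sources, so it is spherically symmetric in all of $\RR^q$. Hence
\begin{equation}\label{eq:a2}
\|u_1^+\|=O(\eta)\|u^+\| .
\end{equation}

Third,
\begin{equation}\label{eq:a3}
Q(g_k)=\{1+O(\eta)\}\|g_k\|^2 .
\end{equation}
This is trivial when $\Sigma=I_p$ is known. Otherwise, note that two designs with the same $G_1$ and the same column space differ by an invertible matrix that fixes the first $L$ coordinate vectors. By equivariance, $X^+g_k$ is a function of $G_1$ and $\col(X^+)$. Lemma \ref{lem:dec}, applied to $v=g_k$, gives
\begin{align*}
\|X^+v\|^2&=\big\|G_1v_1+\|v_2\|N\big\|^2+\chi^2\|v_2\|^2\\
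&=n\|v_1\|^2+(n-q)\|v_2\|^2+O(\eta n)\|v\|^2 .
\end{align*}
Here we used $\|N\|=O(\eta\sqrt n)$ and the singular value bound for $G_1$. Together with \eqref{eq:a1}, this proves \eqref{eq:a3}.

By \eqref{eq:a1} and \eqref{eq:a2}, $\widehat r^{\,2}=\{1+O(\eta)\}r_+^2$. By \eqref{eq:a1}--\eqref{eq:a3}, both $R_k$ and $\widehat R_k$ equal
\[
\|(T_k^+)_2\|^2+\|(g_k)_1\|^2+O(\eta)(r_+^2+\|g_k\|^2).
\]
Taking $C_1$ large gives the stated bounds. \qed

\section{Proof for Theorem \ref{thm:main}}

\subsection{Finite-sample safety}

By convexity of the loss and \eqref{eq:gain}, keeping only the gain from the nearest source,
\begin{equation}\label{eq:mix}
\ER(\hb^{\rm safe})\le\E\Delta_+-\frac{20\gamma^2}{n^2L}\,\E\varphi_h(\sigma),
\qquad \Delta=\|\check\beta-\beta_0\|^2-\|u\|^2 .
\end{equation}
If $n<n_0$, then $\Delta=0$. Let $n\ge n_0$, and condition on $(\epsilon,\sigma)$. If $\sigma=0$, then \eqref{eq:accept} forces $\Delta=0$, so assume $\sigma>0$.

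Let $\Omega$ be the event that the conclusions of Theorem \ref{thm:audit} hold with $t=n^{4/5}$, and that $s_{\min}(X^+)\ge(\sqrt n-\sqrt q)/2$. Then $\Pr(\Omega^c)\le2\exp(-n^{4/5})$. On $\Omega$,
\[
R_k\le U_k,\qquad \underline r\le\{r_+-\|\hb^+-(\hb,0)\|\}_+\le\|u\| .
\]
Dropping the decoy coordinates cannot increase a loss. Hence $\Delta\le0$ on $\Omega$.

We next bound the second moment of $\Delta_+$. Put $a=\Lambda\sigma/s_{\min}(X)$ and $M_\ell=\max(a,h_\ell)$. If a candidate is accepted, then $\|\check\beta-\hb\|\le a$, and one of the events
\[
A_\ell=\{\|u+\beta_0-\hw_\ell\|\le a\}
\]
occurs. On $A_\ell$ we have $\Delta_+\le a^2+2a(a+h_\ell)\le5aM_\ell$.

Given $\|u\|$ and $s_{\min}(X)$, the direction of $u$ is uniform. If $a<h_\ell$, the event $A_\ell$ confines this direction to a cap of angular radius $\arcsin(a/h_\ell)$, whose measure is at most $(a/h_\ell)^{p-1}$. We may assume $p\ge7$, so the conditional probability of $A_\ell$ is always at most $(a/M_\ell)^6$. Therefore
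\[
\E\Delta_+^2\le25\sum_\ell\E(a^4/M_\ell^2)^2 .
\]
Moreover,
\[
\frac{a^4}{M_\ell^2}\le\frac2n\varphi_h(\sqrt n\,a)\le\frac2n\Big\{1+\frac{n^2\Lambda^4}{s_{\min}(X)^4}\Big\}\varphi_h(\sigma).
\]
Now $s_{\min}(X)^{-2}\le\operatorname{tr}(X^\T X)^{-1}$, which is a sum of $p$ inverse $\chi^2_{n-p+1}$ variables. Thus $\E s_{\min}(X)^{-8}\le C$ for $n\ge n_0$. The Cauchy--Schwarz inequality gives
\[
\E(\Delta_+\mid\epsilon,\sigma)\le C\sqrt L\,n\Lambda^4\exp(-n^{4/5}/2)\,\varphi_h(\sigma).
\]
Since $\log\Lambda=n^{3/4}$ and $\log(1/\gamma)\le C_0n^{2/3}$, this is at most $10\gamma^2\varphi_h(\sigma)/(n^2L)$ when $n_0$ is large. By \eqref{eq:mix},
\[
\ER(\hb^{\rm safe})\le-\frac{10\gamma^2}{n^2L}\,\E\varphi_h(\sigma),
\]
which proves (a).

\subsection{Asymptotic accuracy}

We work on $\Omega$. Since $\|g_k\|^2\le2R_k+2r_+^2$, we have, for all $k$,
\[
R_k\le U_k\le R_k+C\delta(R_k+r_+^2).
\]
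By \eqref{eq:stable}, both $r_+$ and $\underline r$ equal $\|u\|+o_P(1)$. For a fixed error density, $\|\epsilon\|_{(p+1)}$ and $\|\epsilon\|_{(p+j)}$ are of exact order $\sqrt n$ in probability. Lemma \ref{lem:lts} then gives $\Lambda\hs/\sqrt n\to\infty$ in probability, and $\hs=O_P(\sqrt n)$.

If $U_{\widehat k}>\underline r^{\,2}$, then $\check\beta=\hb$ and $\min_kR_k\ge\|u\|^2-o_P(1)$. Otherwise $R_{\widehat k}\le\|u\|^2$, so the left side of the second condition in \eqref{eq:accept} is $O_P(\sqrt n)$. That condition therefore holds outside an event of vanishing probability, and the loss of $\check\beta$ is at most $\min_kR_k+o_P(1)$. In both cases, $\check\beta$ satisfies the bound in (b).

Finally, $\|\hb_\ell^{\rm sh}-\hb\|\le\hs/s_{\min}(X)=O_P(1)$ uniformly in $\ell$. Hence $\|\hb^{\rm safe}-\check\beta\|=O_P(1/n)$, which proves (b). \qed

\subsection{Proof for Remark \ref{rem:poly}}

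Let $P$ project onto $\col(X)$, and put $\sigma=1\wedge\|\epsilon\|$. Then $\hs=1\wedge\|(I-P)\epsilon\|\le\sigma$. Since $P\psi(\widehat\epsilon)=0$ and $\psi$ is Lipschitz, $D\ge c\|P\psi(\epsilon)\|$. Assumption C gives $\|\psi(\epsilon)\|\ge\psi(1)\sigma$. Each of the random projections $P$ and $I-P$ retains a fraction $c$ of the norm of a fixed vector with probability at least $3/4$. Hence $\Pr(\hs\wedge D\ge c\sigma)\ge1/2$, and \eqref{eq:cert} holds with a constant $\gamma$.

Part (a) used only \eqref{eq:cert} and the invariance of $\hs$. For part (b), $\hs=1$ with probability tending to one. \qed

\section{Proof for Corollary \ref{cor}}

\emph{The candidates.} At the point $(T_k,0)$, the gradient of the enlarged objective \eqref{eq:trr} vanishes in the first $p$ coordinates. In the decoy coordinates it equals $-Z^\T v_k/n$. Here $v_k$ is the vector of scores of $T_k$, projected onto $\col(X)^\perp$ in the whitened version. It is independent of $Z$ and has norm $O(\sqrt n)$. Since $\log K=o(m)$, we have $\max_k\|Z^\T v_k\|=O_P(\sqrt{mn})$. With probability tending to one, each objective is $c\tau_k$-strongly convex. Therefore
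\begin{equation}\label{eq:ridge}
\max_k\|T_k^+-(T_k,0)\|=O_P\big(n^{1/25}\sqrt{m/n}\big)=o_P(1).
\end{equation}

\emph{The benchmark.} It remains to verify \eqref{eq:stable}. As in Bellec and Koriyama (2025), we approximate the estimator by a ridge fit. Let $\rho$ be the benchmark loss and $f(v)=n^{-1}\sum_i\rho(\epsilon_i-x_i^\T v)$. Then $u$ minimizes $f$. Let $u_\tau$ minimize $f(v)+\tau\|v\|^2/2$.

Put $W=\epsilon_1+rN$, with $N$ an independent standard normal variable. Let $J_a$ be the proximal map of $a\rho$, and consider the equations
\begin{equation}\label{eq:sys}
\E J_a'(W)=1-\kappa+\tau a,\qquad \E\{W-J_a(W)\}^2=\kappa r^2 .
\end{equation}
We use two known results, both valid under the hypotheses of the corollary.
\begin{enumerate}
\item[(i)] For fixed $\tau>0$, $\|u_\tau\|\to r_\tau$ in probability, where $(r_\tau,a_\tau)$ solves \eqref{eq:sys}. This is Theorem 2.1 of El Karoui (2018) with a zero coefficient vector.
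\item[(ii)] For $\tau=0$, the system has a unique positive solution $(r_0,a_0)$, and $\|u\|\to r_0$ in probability (Thrampoulidis, Abbasi and Hassibi, 2018; Bellec and Koriyama, 2023).
\end{enumerate}

Monotonicity of $\nabla f$ gives $u_\tau^\T(u-u_\tau)\ge0$, and hence
\begin{equation}\label{eq:mono}
\|u-u_\tau\|^2\le\|u\|^2-\|u_\tau\|^2 .
\end{equation}
In particular, $r_\tau\le r_0$. Let $\tau\to0$ along a sequence on which $r_\tau\to r$ and $a_\tau\to a\in[0,\infty]$. The value $a=0$ contradicts the first equation in \eqref{eq:sys}, since $J_a'\ge(1+a\|\psi'\|_\infty)^{-1}$. If $a=\infty$, Fatou's lemma in the second equation gives $\E\epsilon_1^2+r^2\le\kappa r^2$, which is impossible. So $(r,a)$ solves \eqref{eq:sys} with $\tau=0$, by bounded convergence, and the second equation forces $r>0$. Uniqueness shows that $r_\tau\to r_0$.

By \eqref{eq:mono}, $\|u-u_\tau\|\to0$ in probability as $n\to\infty$ and then $\tau\to0$. The same holds for the corresponding vectors $u^+$ and $u_\tau^+$ in the enlarged model, because $q/n\to\kappa$. For fixed $\tau$, the argument for \eqref{eq:ridge} gives $\|u_\tau^+-(u_\tau,0)\|=o_P(1)$. The triangle inequality now proves \eqref{eq:stable}. The corollary follows from Theorem \ref{thm:main}(b) and \eqref{eq:ridge}. \qed

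\end{document}
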